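\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\agp}[1]{\langle #1\rangle}
\newcommand{\Reg}{\operatorname{Reg}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Rema}{Remark}[section]

\title{Memorylessness Gives a Short Best-of-Both-Worlds Proof\\ for Follow-the-Perturbed-Leader in $m$-Set Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $m$-set semi-bandit problem, a learner plays $m$ out of $d$ arms in each of $n$ rounds. Zhan, Xin, Sun and Zhang proved that Follow-the-Perturbed-Leader (FTPL) with Fr\'echet perturbations has nearly optimal adversarial regret and logarithmic stochastic regret. Chen, Lee, Kim and Honda later obtained the optimal adversarial rate. Both proofs depend on delicate comparisons between ratios of integrals. We give a short, self-contained proof in which these comparisons are replaced by the pigeonhole principle and the memorylessness of the exponential distribution. For the same algorithm, it gives regret at most $52\sqrt{nmd}$ in the adversarial setting and $\mathcal{O}(\sum_{i,\Delta_i>0}\log(n)/\Delta_i+md/\Delta)$ in the stochastic setting. This implies both theorems of Zhan et al.\ and also improves the known additive term.
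\end{abstract}

\section{Introduction}
The $m$-set semi-bandit is a repeated game with $d$ arms. In every round the environment gives each arm a loss in $[0,1]$. The learner picks $m$ arms, pays the sum of their losses, and sees these $m$ losses only. Its regret $\Reg_n$ is its expected excess loss over $n$ rounds, relative to the best fixed set of $m$ arms.

If the losses are chosen by an adversary and $m\le d/2$, the minimax regret has order $\sqrt{nmd}$ \citep{audibert}. If they are i.i.d., the regret can be made logarithmic in $n$, with a coefficient that depends on the gaps $\Delta_i$ of the suboptimal arms. We write $\Delta$ for the smallest of these gaps. A Best-of-Both-Worlds (BOBW) algorithm attains both rates without being told which case it faces.

Follow-the-Perturbed-Leader (FTPL) is an appealing candidate because it only has to add noise to the estimated losses and sort them. \citet[Theorems 3.1 and 3.2]{zhan} showed that, with Fr\'echet noise of shape $2$ and learning rate $1/\sqrt t$, its adversarial and stochastic regrets are respectively
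\begin{equation}\label{old}
\mathcal{O}\Big(\sqrt{nm}\big(\sqrt{d\log(d)}+m^{5/6}\big)\Big)
\quad\text{and}\quad
\mathcal{O}\bigg(\sum_{i,\Delta_i>0}\frac{\log(n)}{\Delta_i}+\frac{m^2d\log(d)+m^{11/3}+md^2}{\Delta}\bigg).
\end{equation}
\citet{chen26} improved the first bound to $\mathcal{O}(\sqrt{nmd})$ and proved the second with the additive term $\mathcal{O}(m^3d/\Delta)$. \citet{matroid} extended these results to matroids.

The main obstacle in all three analyses is the same quantity: the conditional mean of $1/r_i$ given that arm $i$ is selected, where $r_i$ is the noise of arm $i$. Following \citet{honda}, they treat it as a ratio of two integrals, bound it by the corresponding ratios in auxiliary problems where many arms have equal losses, and then estimate those ratios.

\subsection{Contribution}
We prove \eqref{old}, in a stronger form, by a direct probabilistic argument. There are two simplifications.

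First, we bound the conditional mean at the given loss vector, with no auxiliary problem and no integral formula summing over subsets of arms (Lemma~\ref{key}). We split the arms that precede $i$ in estimated loss into $2m$ blocks. If $i$ is selected, its noise exceeds all the noise in at least half of the blocks. For a single block, the required estimate follows from the fact that the minimum of $k$ standard exponential variables has mean $1/k$ and is independent of the excesses over it.

Second, we run the stochastic analysis in terms of the selection probabilities themselves. A one-line penalty bound then serves both settings (Lemma~\ref{pen}), and a union bound handles the optimal arms (Lemma~\ref{stab3}). This also lowers the additive term to $\mathcal{O}(md/\Delta)$, which to our knowledge is new for this algorithm. No result from the bandit literature is used without proof.

\subsection{Related Works}
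\paragraph{FTPL}
The method goes back to \citet{hannan} and \citet{kalai}, and we use the be-the-leader argument of the latter. Geometric resampling is due to \citet{neu}. Conditioning on the noise of all other arms appears in the hazard-rate analysis of \citet{abernethy}. For $m=1$, the BOBW property of Fr\'echet noise was proved by \citet{honda} and generalized by \citet{lee24}. We keep their plan of bounding the stability of an arm once by its rank and once by its distance from the leaders.

For general $m$, the sharp dependence on the rank is due to \citet{chen26}, following work on Pareto noise by \citet{note}. Our contribution to that estimate is its proof. The conditional mean is written in probabilistic form in \citet{matroid}. The observation that a selected arm must have one of the $m$ largest noises among itself and its predecessors was used to speed up resampling by \citet{cgr}, for $m=1$, and by \citet{chen26}. The property of exponential minima is classical \citep{renyi}.

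\paragraph{BOBW}
The question was posed by \citet{bubeck}, and \citet{zlw} answered it for semi-bandits with a regularized algorithm. Our last step is the self-bounding argument of \citet{weiluo} and \citet{zs}. Treating separately the rounds in which the optimal action has a clear lead is an idea of \citet{honda}. Charging the stability of the optimal arms to a term linear in the probabilities of the other arms follows \citet{zhan}.

\section{Preliminaries}
This section fixes the model, the algorithm and the elementary facts that we need.

\subsection{The Problem Setting and Notation}
Let $\mathcal{A}=\{a\in\{0,1\}^d:\|a\|_1=m\}$. We assume $1\le m<d$, since there is no regret when $m=d$. In round $t$ the environment fixes $\ell_t\in[0,1]^d$. The learner then draws $A_t\in\mathcal{A}$ using fresh randomness and observes $\ell_{t,i}$ whenever $A_{t,i}=1$. The pseudo-regret is
\[
\Reg_n=\E\Big[\sum_{t=1}^n\agp{A_t-a_\star,\ell_t}\Big],\qquad
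a_\star\in\operatorname*{arg\,min}_{a\in\mathcal{A}}\E\Big[\sum_{t=1}^n\agp{a,\ell_t}\Big].
\]
Throughout, the arms are labelled so that $a_\star$ consists of arms $1,\dots,m$.

In the adversarial setting, $\ell_t$ may depend arbitrarily on the earlier rounds. In the stochastic setting, $\ell_t$ is drawn independently of the past from a fixed distribution with mean $\nu$. There we take $\nu_1\le\dots\le\nu_d$ and put $\Delta_i=(\nu_i-\nu_m)^+$. The optimal action is unique exactly when $\Delta:=\Delta_{m+1}>0$. We write $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$, and $e_i$ is the $i$-th unit vector.

The Fr\'echet distribution $\mathcal{F}_2$ is the law of a positive variable $\xi$ such that $\xi^{-2}$ is standard exponential. Its density is $f(x)=2x^{-3}e^{-1/x^2}$ for $x>0$ and $f(x)=0$ for $x\le0$. For $x>0$,
\begin{equation}\label{frechet}
\frac1{1+x^2}<\P(\xi>x)\le\frac1{x^2},\qquad -f'(x)\le\frac{3f(x)}{x},\qquad f(x)\le1.
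\end{equation}
The tail bounds follow from $u/(1+u)<1-e^{-u}\le u$ for $u>0$. The other two follow from $f'(x)/f(x)=2x^{-3}-3x^{-1}$, which also shows that the maximum of $f$ is $f(\sqrt{2/3})<0.83$.

\subsection{FTPL Policy}
Algorithm~\ref{alg} is the policy studied by \citet{zhan}.

\begin{algorithm}[ht]
\caption{FTPL with Fr\'echet noise and geometric resampling}\label{alg}
\DontPrintSemicolon
Set $\hat L_1=0$.\;
\For{$t=1,\dots,n$}{
Draw $r_t\sim\mathcal{F}_2^{\otimes d}$ and play $A_t=\arg\min_{a\in\mathcal{A}}\agp{\hat L_t-r_t/\eta_t,a}$.\;
For each arm $i$, simulate this choice with fresh noise until it contains $i$, and let $K_{t,i}$ be the number of trials.\;
Set $\hat\ell_{t,i}=\ell_{t,i}A_{t,i}K_{t,i}$ for each $i$, and $\hat L_{t+1}=\hat L_t+\hat\ell_t$.\;
}
\end{algorithm}

To describe one round, fix $\lambda\in\R^d$ and draw $r\sim\mathcal{F}_2^{\otimes d}$. Call $r_j-\lambda_j$ the \emph{score} of arm $j$. Let $A_i=1$ if fewer than $m$ arms have a higher score than arm $i$, and $A_i=0$ otherwise. Ties have probability zero, so $A\in\mathcal{A}$ almost surely. Put $w_i=\phi_i(\lambda)=\P(A_i=1)$. Then $w_i>0$ and $\sum_iw_i=m$. The function $\phi_i$ is nonincreasing in $\lambda_i$ and nondecreasing in every other coordinate. The selection probabilities in round $t$ are $w_t=\phi(\eta_t\hat L_t)$.

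\paragraph{Geometric Resampling}
Let $K_i$ be geometric on $\{1,2,\dots\}$ with success probability $w_i$. For every integer $p\ge1$,
\begin{equation}\label{geom}
\E[K_i^p]\le\E[K_i(K_i+1)\cdots(K_i+p-1)]=p!\,w_i^{-p}.
\end{equation}
Given the past and $\ell_t$, the count $K_{t,i}$ is geometric with success probability $w_{t,i}$ and independent of $A_t$. Hence $\hat\ell_t$ has conditional mean $\ell_t$.

\paragraph{Viewing Selection as a Threshold}
Let $\theta_i$ be the $m$-th highest score among the arms other than $i$, and let $X_i=\lambda_i+\theta_i$. Then $X_i$ is independent of $r_i$, and $A_i=\ind\{r_i>X_i\}$ almost surely. Raising $\lambda_i$ by $s\ge0$ therefore lowers the selection probability of arm $i$ by
\begin{equation}\label{drop}
D_i(s):=\phi_i(\lambda)-\phi_i(\lambda+se_i)=\E\Big[\int_0^sf(X_i+v)\dd v\Big].
\end{equation}

\section{Main Results}
From now on, $\eta_t=1/\sqrt t$.

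\begin{Thm}\label{adv}
Against any adversary, the regret of Algorithm~\ref{alg} obeys
\[
\Reg_n\le52\sqrt{nmd}.
\]
\end{Thm}

\begin{Thm}\label{sto}
For stochastic losses with a unique optimal action, the regret of Algorithm~\ref{alg} obeys
\[
\Reg_n=\mathcal{O}\bigg(\sum_{i,\Delta_i>0}\frac{\log(n)}{\Delta_i}\bigg)+\mathcal{O}\bigg(\frac{md}{\Delta}\bigg),
\]
where the implied constants are absolute.
\end{Thm}

\noindent
Both theorems hold for all $m$, $d$ and $n$, and together they imply \eqref{old}. They are proved in Sections~\ref{secadv} and~\ref{secsto}. We have not tried to optimize the constants.

\subsection{Regret Decomposition}
For $\lambda\in\R^d$ and $\eta\in(0,1]$, define the one-round quantities
\[
S_i(\lambda,\eta)=w_i\,\E[K_iD_i(\eta K_i)],\qquad P(\lambda)=\sum_{i>m}\E[r_iA_i].
\]

\begin{Lem}\label{deco}
In both settings,
\[
\Reg_n\le
\underbrace{\E\Big[\sum_{t=1}^n\sum_{i=1}^dS_i(\eta_t\hat L_t,\eta_t)\Big]}_{\text{\rm Stability Term}}
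+\underbrace{\E\Big[\sum_{t=1}^n\eta_tP(\eta_t\hat L_t)\Big]}_{\text{\rm Penalty Term}}.
\]
\end{Lem}

\noindent
This is a form of the decomposition of \citet{zhan}; see also \citet{kim} and \citet{chen26}. Appendix~\ref{appdeco} derives it from one telescoping sum, without convex duality.

\section{Proofs}
We bound the two terms and then deduce the theorems. In Sections~\ref{secstab} and~\ref{secpen}, $\lambda\in\R^d$ and $\eta\in(0,1]$ are arbitrary and fixed, and we omit them from the notation.

\subsection{Stability Term}\label{secstab}
The first step is the usual derivative bound of \citet{honda}. Its proof is in Appendix~\ref{appstab1}.

\begin{Lem}\label{stab1}
For every arm $i$, we have $S_i\le6\eta\,\E[r_i^{-1}\mid A_i=1]$.
\end{Lem}

\noindent
So we must show that a selected arm tends to have large noise. Order the arms by increasing $\lambda_j$, breaking ties in any fixed way, and let $\sigma_i\in\{1,\dots,d\}$ be the position of arm $i$. The next lemma is the core of the paper.

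\begin{Lem}\label{key}
For every arm $i$, we have $\E[r_i^{-2}\mid A_i=1]\le4m/\sigma_i$.
\end{Lem}

\begin{proof}
Let $U=r_i^{-2}$ and $k=\lceil\sigma_i/(2m)\rceil$. Since $2m(k-1)\le\sigma_i-1$, we can choose $2m$ disjoint blocks $G_1,\dots,G_{2m}$, each consisting of $k-1$ arms that precede $i$. The blocks are empty if $k=1$. Let $B_b$ be the event that $r_i>r_j$ for all $j\in G_b$.

An arm that precedes $i$ and has larger noise also has a higher score. If $A_i=1$, there are fewer than $m$ such arms, so at least $m$ blocks contain none of them. Thus, almost surely,
\begin{equation}\label{pigeon}
A_i\le\frac1m\sum_{b=1}^{2m}A_i\ind_{B_b}.
\end{equation}

Fix $b$ and put $Z_j=r_j^{-2}-U$ for $j\in G_b$. Then $B_b$ is the event that all $Z_j$ are positive. On this event the joint density of $U$ and $(Z_j)_{j\in G_b}$ is
\[
e^{-u}\prod_{j\in G_b}e^{-(u+z_j)}=e^{-ku}\prod_{j\in G_b}e^{-z_j},\qquad u>0,\ z_j>0.
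\]
Condition on $B_b$, on the $Z_j$, and on the noise of all arms outside $G_b\cup\{i\}$. Because the density factorizes, $U$ is now exponential with mean $1/k$. Moreover, for $j\ne i$,
\[
r_i-r_j=\begin{cases}
U^{-1/2}-(U+Z_j)^{-1/2},&j\in G_b,\\
U^{-1/2}-r_j,&j\notin G_b.
\end{cases}
\]
Both expressions decrease in $U$, the first because $u\mapsto u^{-1/2}$ is convex. So increasing $U$ can only enlarge the set of arms that outscore $i$, and $A_i=g(U)$ for a nonincreasing function $g$.

Taking the conditional mean of $(U-1/k)\big(g(U)-g(1/k)\big)\le0$ shows that $(U-1/k)A_i$ has nonpositive conditional mean. (This is Chebyshev's association inequality.) Averaging over the conditioning,
\[
\E[UA_i\ind_{B_b}]\le\frac1k\,\E[A_i\ind_{B_b}]\le\frac{w_i}{k}.
\]
Together with \eqref{pigeon}, this gives $\E[UA_i]\le2w_i/k\le4mw_i/\sigma_i$.
\end{proof}

\begin{Rema}
In the notation of \citet{zhan}, $\E[r_i^{-1}\mid A_i=1]$ is the ratio $V_{i,4}/V_{i,3}$. They bound it term by term, which amounts to conditioning on the exact set of arms that outscore $i$. That event is not monotone in $r_i$, whereas $\{A_i=1\}$ is. Their lower bounds concern the term-by-term method, so they do not conflict with Lemma~\ref{key}.
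\end{Rema}

Summing over the arms gives the bound needed against an adversary.

\begin{Lem}\label{stab2}
We have $\sum_{i=1}^dS_i\le24\eta\sqrt{md}$.
\end{Lem}

\begin{proof}
Lemma~\ref{stab1}, Jensen's inequality and Lemma~\ref{key} give $S_i\le12\eta\sqrt{m/\sigma_i}$. The $\sigma_i$ are a permutation of $1,\dots,d$, so $\sum_i\sigma_i^{-1/2}\le2\sqrt d$.
\end{proof}

For stochastic losses we need a bound that vanishes as the play concentrates on $a_\star$.

\begin{Lem}\label{stab3}
Let $W=1\wedge\sum_{i>m}w_i$. Then, with $C=2400$,
\[
\sum_{i=1}^dS_i\le27\eta\sum_{i>m}\sqrt{w_i}+C\eta\sqrt{md}\,W.
\]
\end{Lem}

\noindent
The proof is in Appendix~\ref{appstab3}. Lemma~\ref{stab2} covers the case where $W$ is not small. When $W$ is small, every arm $i>m$ lies far behind the first $m$ arms, and the bounds in \eqref{frechet} suffice.

\subsection{Penalty Term}\label{secpen}
The penalty is controlled by the tail of the noise alone.

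\begin{Lem}\label{pen}
We have $P\le2\sum_{i>m}\sqrt{w_i}\le2\sqrt{md}$.
\end{Lem}

\begin{proof}
For each $i$,
\[
\E[r_iA_i]=\int_0^\infty\P(A_i=1,\ r_i>x)\dd x\le\int_0^\infty(w_i\wedge x^{-2})\dd x=2\sqrt{w_i}.
\]
The second inequality follows from Cauchy--Schwarz and $\sum_iw_i=m$.
\end{proof}

\subsection{Proof for Theorem \ref{adv}}\label{secadv}
By Lemmas~\ref{deco}, \ref{stab2} and~\ref{pen},
\[
\Reg_n\le(24+2)\sqrt{md}\sum_{t=1}^n\frac1{\sqrt t}\le52\sqrt{nmd}.
\]

\subsection{Proof for Theorem \ref{sto}}\label{secsto}
Let $W_t=1\wedge\sum_{i>m}w_{t,i}$. By Lemmas~\ref{deco}, \ref{stab3} and~\ref{pen},
\begin{equation}\label{upper}
\Reg_n\le\E\sum_{t=1}^n\bigg[29\sum_{i>m}\sqrt{\frac{w_{t,i}}t}+C\sqrt{\frac{md}t}\,W_t\bigg].
\end{equation}
The coordinates of $w_t-a_\star$ sum to zero, so
\[
\agp{w_t-a_\star,\nu}=\sum_{i\le m}(1-w_{t,i})(\nu_m-\nu_i)+\sum_{i>m}\Delta_iw_{t,i}\ge\sum_{i>m}\Delta_iw_{t,i}\ge\Delta W_t.
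\]
Since $\Reg_n=\E\sum_t\agp{w_t-a_\star,\nu}$, it follows that
\begin{equation}\label{lower}
\Reg_n\ge\E\sum_{t=1}^n\bigg[\frac12\sum_{i>m}\Delta_iw_{t,i}+\frac\Delta2W_t\bigg].
\end{equation}
Subtract \eqref{lower} from twice \eqref{upper} and use $0\le W_t\le1$ to get
\begin{align*}
\Reg_n&\le\E\sum_{t=1}^n\sum_{i>m}\bigg(58\sqrt{\frac{w_{t,i}}t}-\frac{\Delta_i}2w_{t,i}\bigg)+\sum_{t=1}^n\bigg(2C\sqrt{\frac{md}t}-\frac\Delta2\bigg)^+\\
&\le\sum_{i>m}\frac{1682\,(1+\log(n))}{\Delta_i}+\frac{8C^2md}{\Delta}.
\end{align*}
The last line uses, for $a,b>0$, the bounds
\[
ax-bx^2\le\frac{a^2}{4b}\qquad\text{and}\qquad
\sum_{t\ge1}\Big(\frac a{\sqrt t}-b\Big)^+\le\int_0^{a^2/b^2}\Big(\frac a{\sqrt t}-b\Big)\dd t=\frac{a^2}b.
\]
As $\sum_{i>m}1/\Delta_i\le d/\Delta$, the theorem follows.

\section{Concluding Remarks}
The BOBW guarantee of FTPL for $m$-set semi-bandits follows from one estimate on the noise of a selected arm, together with elementary bounds on the Fr\'echet tail and density. The proof gives the $\mathcal{O}(\sqrt{nmd})$ adversarial rate and a stochastic additive term of order $md/\Delta$.

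We have treated only the algorithm of \citet{zhan}. The results of \citet{chen26} and \citet{matroid} also cover other shape parameters and Pareto noise, and the latter cover matroids. The counting step \eqref{pigeon} is specific to $m$-sets, because in a general matroid a selected arm can be outscored by many others. It would be interesting to find an equally short replacement for it.

\appendix

\section{Decomposition}\label{appdeco}
\begin{proof}[Proof for Lemma~\ref{deco}]
Draw a single $r\sim\mathcal{F}_2^{\otimes d}$ independently of the whole game. Let $x_t$ and $y_t$ minimize $\agp{\hat L_t-\sqrt t\,r,a}$ and $\agp{\hat L_{t+1}-\sqrt t\,r,a}$ over $a\in\mathcal{A}$, respectively. Put
\[
\Psi_t=\min_{a\in\mathcal{A}}\agp{\hat L_{t+1}-\sqrt t\,r,\ a-a_\star}.
\]
Then $\Psi_0=0$ and $\Psi_n\le0$. For $t\ge1$,
\begin{align*}
\Psi_t-\agp{\hat\ell_t,y_t-a_\star}
&=\agp{\hat L_t-\sqrt t\,r,\ y_t-a_\star}\\
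&\ge\agp{\hat L_t-\sqrt t\,r,\ x_t-a_\star}
\ge\Psi_{t-1}-(\sqrt t-\sqrt{t-1})\agp{r,x_t-a_\star}.
\end{align*}
We have $\agp{r,x_t-a_\star}\le\sum_{i>m}r_ix_{t,i}$ and $\sqrt t-\sqrt{t-1}\le\eta_t$. Summing over $t$ and averaging over $r$ therefore gives
\[
\sum_{t=1}^n\agp{\hat\ell_t,\phi(\eta_t\hat L_{t+1})-a_\star}\le\sum_{t=1}^n\eta_tP(\eta_t\hat L_t).
\]
By unbiasedness, $\Reg_n=\E\sum_t\agp{\hat\ell_t,\phi(\eta_t\hat L_t)-a_\star}$. It remains to bound $\E\agp{\hat\ell_t,\phi(\eta_t\hat L_t)-\phi(\eta_t\hat L_{t+1})}$.

Take $\lambda=\eta_t\hat L_t$. Since $\hat\ell_t\ge0$ and $\hat\ell_{t,i}\le A_{t,i}K_{t,i}$, the monotonicity properties of $\phi_i$ give
\[
\hat\ell_{t,i}\big(\phi_i(\lambda)-\phi_i(\lambda+\eta_t\hat\ell_t)\big)
\le\hat\ell_{t,i}D_i(\eta_t\hat\ell_{t,i})
\le A_{t,i}K_{t,i}D_i(\eta_tK_{t,i}).
\]
Given the past, $A_{t,i}$ and $K_{t,i}$ are independent, so the right side has conditional mean $S_i(\lambda,\eta_t)$.
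\end{proof}

\section{Stability Term}

\subsection{Proof for Lemma \ref{stab1}}\label{appstab1}
\begin{proof}
For $x\in\R$ and $v\ge0$, the derivative bound in \eqref{frechet} gives
\[
f(x+v)=-\int_{(x+v)^+}^\infty f'(y)\dd y\le3\int_{x^+}^\infty\frac{f(y)}y\dd y=3\,\E\big[r_i^{-1}\ind\{r_i>x\}\big].
\]
Apply this in \eqref{drop} with $x=X_i$, which is independent of $r_i$. We get $D_i(s)\le3s\,\E[r_i^{-1}A_i]$. By \eqref{geom},
\[
S_i\le3\eta\,w_i\,\E[K_i^2]\,\E[r_i^{-1}A_i]\le6\eta\,\E[r_i^{-1}A_i]/w_i.\qedhere
\]
\end{proof}

\subsection{Proof for Lemma \ref{stab3}}\label{appstab3}
\begin{proof}
If $W>1/20$, the claim follows from Lemma~\ref{stab2}. So assume $W=\sum_{i>m}w_i\le1/20$. By a union bound, $\P(A=a_\star)\ge19/20$. Adding a constant to all coordinates of $\lambda$ changes neither $w$ nor any $S_i$, so we may assume $\max_{j\le m}\lambda_j=0$. Let $q\le m$ be an arm with $\lambda_q=0$.

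\medskip\noindent\emph{Arms $i>m$.}
On the event $A=a_\star$, the score $\theta_i$ is the lowest among arms $1,\dots,m$, so $\theta_i\le r_q$. Hence $\P(\theta_i\le2)\ge19/20-1/4\ge1/2$. As $r_i$ and $\theta_i$ are independent,
\[
\P(r_i>\lambda_i+2)\le2w_i\le\frac1{10}.
\]
By \eqref{frechet}, $\P(r_i>3)>1/10$, so $\lambda_i>1$. Using \eqref{frechet} once more,
\begin{equation}\label{gap}
2w_i\ge\frac1{1+(\lambda_i+2)^2}\ge\frac1{10\lambda_i^2},\qquad\text{that is,}\qquad\lambda_i^{-2}\le20w_i.
\end{equation}
Arms $1,\dots,m$ always have positive scores, so $A_i=1$ forces $r_i>\lambda_i$. Lemma~\ref{stab1} and \eqref{gap} now give
\[
S_i\le6\eta/\lambda_i\le27\eta\sqrt{w_i}.
\]

\medskip\noindent\emph{Arms $i\le m$.}
Since $f\le1$ and $f$ vanishes on $(-\infty,0]$, \eqref{drop} gives $D_i(s)\le s\,\P(X_i>-s)$. The $m$ highest-scoring arms other than $i$ include some $j>m$, and for that arm $r_j-\lambda_j\ge\theta_i\ge X_i$. Therefore
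\[
\P(X_i>-s)\le\sum_{j>m}\P(r_j>\lambda_j-s)\le\sum_{j>m}\frac{(1+s)^2}{\lambda_j^2}\le20(1+s)^2W.
\]
The middle inequality holds term by term. It is trivial when $\lambda_j\le1+s$, and otherwise follows from \eqref{frechet} and $\lambda_j-s\ge\lambda_j/(1+s)$. The last inequality is \eqref{gap}.

Finally, $1+\eta K_i\le2K_i$ and $w_i\ge\P(A=a_\star)\ge19/20$. By \eqref{geom},
\[
S_i\le80\eta W\,\E[K_i^4]\le80\cdot24\cdot(20/19)^4\,\eta W\le2400\,\eta W.
\]
Summing over all arms and using $m\le\sqrt{md}$ completes the proof.
\end{proof}

\end{document}
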